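\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\eff}{eff}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Covariance-robust designs for multivariate\\ crossover trials with few subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthogonal array of Type $I$ can be chosen for a crossover trial without knowing the error covariance, but with $t$ treatments and $t$ periods it needs at least $t(t-1)$ subjects. This article asks how much of its efficiency can be guaranteed with $n$ subjects when $g$ responses are recorded. We consider binary designs that use every treatment in every period. For $gt\log^9t\le n=o(t^2)$, the smallest worst-case loss of trace efficiency is shown to be $(1+o(1))\,gt/n$, and it is attained by randomizing the treatment order of each subject independently. If the covariance is of the proportional or the generalized Markov type, the answer is $(1+o(1))\,t/n$, whatever the number of responses. Assuming either structure is therefore worth a factor $g$ in the number of subjects. For these two structures, explicit designs obtained from Ramanujan graphs lose at most $35t/n$.
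\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Correlated responses; Markov-type covariance; Minimax efficiency; Orthogonal arrays; Proportional covariance; Randomization.}

\section{Introduction}

A crossover trial with $g$ responses and $t$ periods produces $gt$ correlated measurements on each subject. Their covariance matrix is seldom known when the treatment sequences are chosen, so a design should be efficient over a whole class of covariances. Niphadkar and Mukhopadhyay (2024) introduced two such classes to crossover design, the proportional and the generalized Markov-type structures. With $t$ treatments, they proved that an orthogonal array of Type $I$ and strength $2$ is trace optimal among binary designs under the first structure, and found it highly efficient under the second. In their comparisons, designs made from a single Latin square did less well.

The array needs at least $t(t-1)$ subjects, while a Latin square needs only $t$. We ask what lies in between. How much of the efficiency of the array can $n$ subjects guarantee, simultaneously for all covariances in a class? The question also tests the two structures themselves. They allow arbitrary covariance over time, and it is not clear whether their restriction on the cross-covariance matters to the designer. We find that it does, and we determine by how much.

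For one response, Martin and Eccleston (1998) showed that the array is variance balanced under every covariance, and Kunert and Martin (2000) proved its universal optimality among binary designs. Niphadkar and Mukhopadhyay (2023) extended this to uncorrelated responses. Smaller designs are known to be optimal for particular covariances, for instance balanced uniform designs under uncorrelated errors (Kunert 1984; Hedayat and Yang 2003). Worst cases over covariances occur in Kunert and Utzig (1993), for variance estimation, and in Majumdar and Stufken (2008), whose maximin designs are built from semibalanced arrays. Wu (1981) established minimax properties of randomization for a risk averaged over the randomization. Here the worst covariance may depend on the design actually drawn. The trade-off between the number of subjects and the guaranteed efficiency appears not to have been determined, even for $g=1$.

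Our upper bounds borrow from quantum information theory. Hayden et al.\ (2004) showed that few unitary matrices can randomize an isolated state, while far more are needed in the presence of entanglement. The passage from one response to many is analogous. Ambainis and Smith (2004) used spectral bounds to make such constructions explicit. We use an inequality of Liu (2011) from low-rank matrix recovery. By itself it bounds the loss only by the square root of the true order, times logarithms, so the sharp constant needs further arguments.

The results of this article are (i) finite-sample lower bounds on the worst-case loss, (ii) the asymptotically exact minimax loss $gt/n$, together with designs attaining it, and (iii) a reduction of the proportional and Markov-type problems to $g=1$, with explicit designs for them.

\subsection{Motivating example: A single Latin square}\label{s:example}

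The gene expression trial discussed by Niphadkar and Mukhopadhyay (2024) uses the sequences $ABC$, $CAB$ and $BCA$. For one gene, subtract a subject's mean response from the response in the first period. Up to a constant common to all subjects, the expectation of this contrast is
\[
\tau_{\text{first treatment}}+\tfrac1t\,\rho_{\text{last treatment}},
\]
where $\tau$ and $\rho$ are the direct and carryover effects. In a Latin square the last treatment determines the first, so this contrast says nothing about $\tau$. In an orthogonal array it is informative. If the covariance makes it far more precise than the other contrasts, the efficiency of the square is close to zero.

With $g$ responses, the precise contrast may combine all of them. The $n$ subjects then supply, in effect, $n$ observations, from which $g(t-1)$ carryover contrasts must be eliminated. This suggests a loss of $g(t-1)/n$. The array avoids that loss through orthogonality. We show that much smaller designs cannot avoid it, and that a well chosen design suffers nothing worse under any covariance.

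\section{The multivariate model and its worst-case loss}

There are $t\ge3$ treatments, $t$ periods, $n$ subjects and $g\ge1$ responses. All designs are binary, so each subject receives each treatment once. A design $d$ is thus a list of permutation matrices $P_1,\dots,P_n$, where $(P_j)_{is}=1$ if subject $j$ receives treatment $s$ in period $i$. The $t\times g$ matrix of responses of subject $j$ is
\begin{equation}\label{model}
Y_j=\alpha+\one\beta_j'+P_j\tau+\psi P_j\rho+\epsilon_j .
\end{equation}
Here $\alpha$, $\tau$ and $\rho$ are $t\times g$ matrices of fixed period, direct and carryover effects, and $\beta_j$ holds the fixed subject effects. The $t\times t$ matrix $\psi$ has ones just below the diagonal and zeros elsewhere. The vectors $\vc(\epsilon_j)$ are independent and normal, with mean zero and a common positive definite covariance $\Sigma$ of order $gt$. The analysis is by generalized least squares with the true $\Sigma$, but the design must be chosen without it.

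Let $C_d=C_d(\Sigma)$ be the information matrix for $\vc(\tau)$. In an orthogonal array of Type $I$ and strength $2$, any two periods contain all ordered pairs of distinct treatments equally often. The list of all $t!$ sequences is an example. All such arrays have the same information matrix per subject, and we write $C_*$ for $n$ times this matrix. The trace efficiency and the \emph{worst-case loss} of $d$ are
\[
\eff(d,\Sigma)=\frac{\tr C_d(\Sigma)}{\tr C_*(\Sigma)},
\qquad
L_g(d)=1-\inf_\Sigma\eff(d,\Sigma).
\]
We minimize over the class $\cD_{t,n}$ of binary designs in which every treatment occurs at least once in every period. Remark~\ref{r:zero} gives the reason for excluding the other binary designs.

Throughout, $N=t-1$, $H=I_t-\one\one'/t$, and $e_i$ is a coordinate vector. We write $\ip AB=\tr(A'B)$ and $\|A\|^2=\ip AA$. The operator and nuclear norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_*$. Inequalities between symmetric matrices refer to the Loewner order, and $\lesssim$ hides an absolute constant.

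\subsection{Restricted covariance structures}

The infimum in $L_g(d)$ runs over all $\Sigma$. We compare it with the infima over the two classes of Niphadkar and Mukhopadhyay (2024).
\begin{description}
\item[Proportional structure:] $\Sigma=\Gamma\otimes V$, where $\Gamma$ and $V$ are positive definite of orders $g$ and $t$.
\item[Generalized Markov-type structure:] $g=2$ and
\[
\Sigma=\begin{bmatrix}V_1&\kappa V_1\\ \kappa V_1&\kappa^2V_1+\sigma V_R\end{bmatrix},
\]
where $V_1$ is positive definite, $V_R$ is a nonsingular correlation matrix, $\kappa\ne0$ and $\sigma>0$. In their notation, $\kappa=\bar\rho$ and $\sigma=\sigma_{12}$.
\end{description}

\section{Search for robust designs}

We first express $C_d$ through one quadratic form that does not involve $\Sigma$. Let $\cZ$ be the space of real $t\times t$ matrices with zero row and column sums. Put $\bar P=n^{-1}\sum_jP_j$ and
\[
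q_d(Z)=\frac Nn\sum_{j=1}^n\ip{P_j-\bar P}{Z}^2,\qquad Z\in\cZ .
\]
Let $W$ be the Moore--Penrose inverse of $(I_g\otimes H)\Sigma(I_g\otimes H)$, and write
\begin{equation}\label{W}
W=\sum_r\vc(A_r)\vc(A_r)',
\end{equation}
where the $A_r$ are $t\times g$ matrices with zero column sums. Finally, put $S=H\psi'$.

\begin{lem}\label{l:info}
For every binary design,
\begin{equation}\label{info}
\vc(\tau)'C_d\vc(\tau)=\frac nN\min_\rho\sum_rq_d\bigl(A_r\tau'H+SA_r\rho'H\bigr).
\end{equation}
The same formula gives $C_*$ when $q_d(Z)$ is replaced by $\|Z\|^2$. Further,
\begin{equation}\label{trstar}
\tr C_d\le\tr C_*=n\sum_{k=1}^g\gamma_k,\qquad
\gamma_k=\min_{y\in\mathbb R^g}\sum_r\|A_re_k-SA_ry\|^2>0 .
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{a:info}.\end{proof}

In particular, $0\le L_g(d)\le1$. The arguments of $q_d$ in \eqref{info} have rank at most $2g$, and this is how the number of responses enters the problem.

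\subsection{Unrestricted covariance}

We begin with two bounds that hold for all sample sizes.

\begin{thm}\label{t:lower}
Let $d\in\cD_{t,n}$, $g\ge1$ and $\delta=g(t-1)/n$. Then
\begin{align}
L_g(d)&\ge\frac{t(t-1)-n}{n(t-2)},\label{low1}\\
L_g(d)&\ge\delta\Bigl(1-27\sqrt\delta-\frac{5n}{(t-1)^2}\Bigr).\label{low2}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

Equality holds in \eqref{low1} for a Latin square and for an array with $t(t-1)$ subjects. The bound \eqref{low2} carries the dependence on $g$. The next theorem, our main result, shows that its leading term is exact.

\begin{thm}\label{t:main}
Let $t\to\infty$, and let $g=g(t)$ and $n=n(t)$ satisfy $gt\log^9t\le n=o(t^2)$. Then
\[
\min_{d\in\cD_{t,n}}L_g(d)=(1+o(1))\,\frac{gt}{n}.
\]
If $P_1,\dots,P_n$ are independent and uniformly distributed, then with probability tending to one the design belongs to $\cD_{t,n}$, has loss $(1+o(1))gt/n$, and satisfies
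\begin{equation}\label{loewner}
(1-o(1))\,C_*(\Sigma)\le C_d(\Sigma)\le(1+o(1))\,C_*(\Sigma)\quad\text{uniformly in }\Sigma .
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{a:random}.\end{proof}

By \eqref{loewner}, the $A$-, $D$- and $E$-efficiencies of the same design relative to the array also tend to one, uniformly in $\Sigma$. The following remark shows that order $gt$ subjects are needed for any bound of this kind.

\begin{rem}\label{r:zero}
Suppose that a binary design omits some treatment from some period, or that $n\le g(t-1)$ and $2g\le t-1$. Then there is no $c>0$ such that $C_d(\Sigma)\ge c\,C_*(\Sigma)$ for all $\Sigma$.
\end{rem}

Call $\Sigma$ stationary if the $g\times g$ covariance between periods $i$ and $i'$ depends only on $i-i'$. Assuming stationarity does not remove the factor $g$.

\begin{rem}\label{r:stat}
For $g\ge2$, inequality \eqref{low2} and Theorem~\ref{t:main} remain true when the infimum in $L_g(d)$ is restricted to stationary $\Sigma$.
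\end{rem}

Both remarks are proved in Appendix~\ref{a:remarks}.

\subsection{Proportional and generalized Markov-type covariance}

\begin{thm}\label{t:struct}
For every binary design $d$, the worst-case loss over the proportional structure, with any $g$, equals $L_1(d)$. So does the worst-case loss over the generalized Markov-type structure. Hence, for $t\log^9t\le n=o(t^2)$, the minimum of either loss over $\cD_{t,n}$ is $(1+o(1))\,t/n$.
\end{thm}
\begin{proof}
Under both structures there is a basis $x_1,\dots,x_g$ of $\mathbb R^g$ such that the vectors $\epsilon_jx_k$ are independent, with covariances $V_k$, say. In the proportional case take the columns of $\Gamma^{-1/2}$, so that $V_k=V$. In the Markov-type case take $x_1=(1,0)'$ and $x_2=(-\kappa,1)'$, so that $V_2=\sigma V_R$. The responses $Y_jx_k$ follow independent univariate models with separate parameters. Therefore
\[
C_d(\Sigma)=\sum_kx_kx_k'\otimes C_d(V_k),
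\]
and likewise for $C_*$. Thus $\eff(d,\Sigma)$ is an average of the numbers $\eff(d,V_k)$, with weights proportional to $\|x_k\|^2\tr C_*(V_k)$. It is therefore at least $1-L_1(d)$. It equals $\eff(d,V)$ in the proportional case, and tends to $\eff(d,V_1)$ as $\sigma\to\infty$ in the Markov-type case. Since $V$ and $V_1$ are arbitrary, both losses equal $L_1(d)$. The last assertion is Theorem~\ref{t:main} with $g=1$.
\end{proof}

For these structures the order $t/n$ can be reached without randomization and without the logarithm. Let $t-1$ and $n-1$ be distinct primes congruent to $1$ modulo $4$, with $4(n-1)<(t-1)^2$. The equation $x_0^2+x_1^2+x_2^2+x_3^2=n-1$ has exactly $n$ integer solutions with $x_0$ positive and odd and $x_1,x_2,x_3$ even. Assign one solution to each subject. Label both the periods and the treatments, in any order, by the projective line over $\mathbb F_{t-1}$, and fix $\iota\in\mathbb F_{t-1}$ with $\iota^2=-1$. In period $z$, give the subject the treatment
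\begin{equation}\label{lps}
\frac{(x_0+\iota x_1)z+(x_2+\iota x_3)}{(-x_2+\iota x_3)z+(x_0-\iota x_1)} .
\end{equation}
These maps are the generators of the Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988).

\begin{thm}\label{t:lps}
The design \eqref{lps} has trace efficiency at least $1-35t/n$ under every proportional covariance, with any number of responses, and under every generalized Markov-type covariance.
\end{thm}
\begin{proof}See Appendix~\ref{a:lps}.\end{proof}

\section{Illustration for small numbers of treatments}

The gene trial design, and the uniform and balanced uniform designs that Niphadkar and Mukhopadhyay (2024) compare with the array, are all replicates of one Latin square. Each has worst-case loss $1$, already under the proportional structure. This is the argument of Subsection~\ref{s:example}, or formally Lemma~\ref{l:test} with $a=He_1$ and $h=0$.

By \eqref{low1} and Theorem~\ref{t:struct}, a design in $\cD_{t,n}$ can guarantee $90\%$ efficiency under either structure only if $n\ge10t(t-1)/(t+8)$. For $t=3,4,10,30$ this requires at least $6,10,50,229$ subjects, whereas $t(t-1)=6,12,90,870$. With three or four treatments little can therefore be saved, and the array remains the natural choice. Substantial savings are possible only with many treatments.

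\section{Conclusion}

We have measured the efficiency that a crossover design can guarantee when it has too few subjects to be an orthogonal array. In the range of Theorem~\ref{t:main}, the findings are as follows.
\begin{enumerate}
\item With $g$ responses and unrestricted covariance, the minimax loss is asymptotic to $gt/n$. Independent randomization attains it.
\item Under the proportional or the generalized Markov-type structure it is asymptotic to $t/n$. Giving up the structure multiplies the number of subjects needed for a given guarantee by $g$.
\end{enumerate}
The sharp constant is asymptotic in $t$, and the covariances used in the lower bounds are nearly singular. We do not know whether the condition $n\ge gt\log^9t$ can be weakened to $n/(gt)\to\infty$. Explicit designs attaining the constant also remain to be found.

\appendix

\section{Information matrix}\label{a:info}

If $a\perp\one$ and $Sa=0$, then $\psi'a=(a_2,\dots,a_t,0)'$ is constant, which forces $a=0$. So $S$ is a bijection of $\one^\perp$. Writing $h_i=He_i$, we have
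\begin{equation}\label{shift}
Sh_1=h_t/t,\qquad Sh_i=h_{i-1}+h_t/t\quad(2\le i\le t).
\end{equation}
As $t\ge3$, the vector $Sh_i$ is never parallel to $h_i$.

\begin{proof}[Proof of Lemma~\ref{l:info}]
Eliminating the subject effects from \eqref{model} leaves the weight matrix $W$. Hence
\[
\vc(\tau)'C_d\vc(\tau)=\min_{\alpha,\rho}\sum_j\sum_r\ip{A_r}{\alpha+P_j\tau+\psi P_j\rho}^2 .
\]
Minimizing over $\alpha$ replaces $P_j$ by $P_j-\bar P=H(P_j-\bar P)H$, which gives \eqref{info}. For an array and $Z\in\cZ$ we have $\ip{\bar P}Z=0$ and
\begin{equation}\label{iso}
\frac1n\sum_j\ip{P_j}Z^2=\frac{\|Z\|^2}t+\frac1{tN}\sum_{i\ne i',\,s\ne s'}Z_{is}Z_{i's'}
=\frac{\|Z\|^2}t+\frac{\|Z\|^2}{tN}=\frac{\|Z\|^2}N .
\end{equation}
This gives the formula for $C_*$.

Fix $k$, let $y$ attain $\gamma_k$, and put $b_r=A_re_k-SA_ry$. Then
\begin{equation}\label{normal}
\sum_r\|b_r\|^2=\gamma_k,\qquad\sum_r(SA_r)'b_r=0 .
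\end{equation}
After a translation of $\rho$, the trace of the $k$th diagonal block of $C_d$ is
\begin{equation}\label{block}
\frac nN\sum_{s=1}^t\min_\rho\sum_rq_d\bigl(b_rh_s'+SA_r\rho'H\bigr).
\end{equation}
The choice $\rho=0$ bounds this by $\sum_{r,j}\|P_j'b_r\|^2=n\gamma_k$. By \eqref{normal}, equality holds for $C_*$. Finally, the $A_r$ span all matrices with zero column sums. So $\gamma_k=0$ would give $a=y_kSa$ for all $a\perp\one$, contrary to \eqref{shift}.
\end{proof}

Formula \eqref{info} defines $C_d$ and $C_*$ for any $W$ of the form \eqref{W}, even when the $A_r$ do not span. For $\varepsilon>0$, the matrix $W_\varepsilon=W+\varepsilon I_g\otimes H$ comes from the covariance $W_\varepsilon^++I_g\otimes(I-H)$. The quadratic forms in \eqref{info} are infima of increasing linear functions of $W$, so they are continuous along decreasing limits. In particular,
\begin{equation}\label{allW}
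(1-L_g(d))\tr C_*\le\tr C_d\quad\text{for every $W$ of the form \eqref{W}.}
\end{equation}
For $a\perp\one$, let $X(a)$ be the $n\times t$ matrix whose $j$th row is $a'P_j$.

\begin{lem}\label{l:test}
Let $a,c_1,\dots,c_h\in\one^\perp$, where $0\le h\le g-1$. Let $\Pi$ be the orthogonal projector onto the span of $\one_n$ and the columns of $X(Sa),X(c_1),\dots,X(c_h)$. Then
\[
(1-L_g(d))\,n\dist^2\bigl(a,\spn\{Sa,c_1,\dots,c_h\}\bigr)\le\|(I-\Pi)X(a)\|^2 .
\]
\end{lem}
\begin{proof}
Take $W=\vc(A)\vc(A)'$ with $A=[a,\varepsilon S^{-1}c_1,\dots,\varepsilon S^{-1}c_h,0,\dots,0]$. By \eqref{info},
\[
\tr C_d=\sum_k\|(I-\Pi)X(Ae_k)\|^2,\qquad
\tr C_*=n\sum_k\dist^2\bigl(Ae_k,\spn\{Sa,c_1,\dots,c_h\}\bigr).
\]
Apply \eqref{allW} and let $\varepsilon\to0$.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

We apply Lemma~\ref{l:test} with $a=h_i$. A counting argument bounds the loss due to the carryover of the first response. A random choice of the $c$'s bounds the loss due to the other responses. We then show that these losses nearly add.

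\medskip\noindent\textit{Step 1: the first response.}
Let $T_i$ be the $n\times t$ subject--treatment incidence matrix of period $i$, and let $U_i=X(h_i)=T_iH$. Put $i^-=i-1$ for $i\ge2$, and $1^-=t$. Let $\Pi_i$ project onto the column space of $T_{i^-}$. Let $n_{us}$ count the subjects who receive $u$ in period $i^-$ and $s$ in period $i$. As $d\in\cD_{t,n}$, each $n_{u\cdot}=\sum_sn_{us}$ is positive. Since $n_{us}^2\ge n_{us}$,
\begin{equation}\label{count}
\|\Pi_iU_i\|^2=\sum_{u,s}\frac{n_{us}^2}{n_{u\cdot}}-\frac nt\ge t-\frac nt .
\end{equation}
For $a=h_1$ and $h=0$, we have $\Pi=\Pi_1$ by \eqref{shift}. The right side in Lemma~\ref{l:test} is then at most $nN/t-t+n/t=n-t$, and the squared distance is $(t-2)/(t-1)$. This proves \eqref{low1}.

For \eqref{low2} we may assume that its right side is positive. Then $27\sqrt\delta<1$ and $729gN<n<N^2/5$. In particular, $t>3000g$.

\medskip\noindent\textit{Step 2: the other responses.}
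Put $h=g-1$, and let $c_1,\dots,c_h$ be independent normal vectors with mean zero and covariance $H$. Let $X_1,\dots,X_N$ be the values of $X(\cdot)$ on an orthonormal basis of $\one^\perp$. Then
\[
K:=\sum_kX_kX_k'=\sum_iU_iU_i',\qquad\sum_kX_k'X_k=nH,\qquad\tr K=nN .
\]
Let $\varphi(x)=\min(1,3N/x)$, with $\varphi(0)=1$, and define
\[
G=\sum_{\nu=1}^hX(c_\nu)X(c_\nu)',\qquad F=\frac1nG\varphi(K),\qquad Q=K\varphi(K)^2 .
\]
We have $\E G=hK$. Hence $\|\E F\|_{\op}\le3\delta$. Also $\|Q\|_{\op}\le3N$ and $\|KQ\|_{\op}\le9N^2$. We claim that
\begin{equation}\label{claim}
\E\tr\{(2F-F'F)K\}\ge hN^2(1-18\sqrt\delta).
\end{equation}

Note that $\tr(F'FK)=\tr(G^2Q)/n^2$. The formula for Gaussian fourth moments gives
\[
\E G^2=h^2K^2+hnK+h\sum_{k,l}X_kX_l'X_kX_l' .
\]
Let $E_1$ be the spectral projector of $K$ for the eigenvalues exceeding $n$, and let $E_0=I-E_1$. We insert $E_0+E_1$ in the middle of the last product. By the Cauchy--Schwarz inequality,
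\begin{align*}
\sum_{k,l}\tr(QX_kX_l'E_0X_kX_l')
&\le\Bigl(\sum_{k,l}\|X_l'QX_k\|^2\Bigr)^{1/2}\Bigl(\sum_{k,l}\|X_l'E_0X_k\|^2\Bigr)^{1/2}\\
&=\|KQ\|\,\|KE_0\|\le9N^2\sqrt n\cdot n\sqrt N\le9N^2n^2\sqrt\delta,\\
\sum_{k,l}\tr(QX_kX_l'E_1X_kX_l')
&\le\sum_{k,l}\|E_1X_lX_k'Q^{1/2}\|^2\le3Nn\tr(KE_1).
\end{align*}
Moreover, $h^2\tr(K^2Q)/n^2\le9h^2N^3/n\le9hN^2\delta$. The left side of \eqref{claim} is therefore at least
\[
\frac hn\sum_xw(x)-18hN^2\sqrt\delta,\qquad
w(x)=2x^2\varphi(x)-x^2\varphi(x)^2-3Nx\,1_{\{x>n\}},
\]
where $x$ runs over the $n$ eigenvalues of $K$. On the intervals $[0,3N]$, $(3N,n]$ and $(n,\infty)$, the function $w$ equals $x^2$, $6Nx-9N^2$ and $3Nx-9N^2$, respectively. Since $n\ge8N$, we have $w(x)\ge2Nx-N^2$ on each of them. So $\sum_xw(x)\ge nN^2$, and \eqref{claim} follows.

\medskip\noindent\textit{Step 3: adding the losses.}
Let $\Pi^{(i)}$ be the projector of Lemma~\ref{l:test} for $a=h_i$ and the random $c_1,\dots,c_h$. Write $\Pi_iU_i=T_{i^-}\Theta_i$. Each row of $\Theta_i$ is a centred probability vector, so it has norm at most $1$. Put $\Delta_1=0$, and $\Delta_i=T_t\Theta_i/t$ for $i\ge2$. Then $\|\Delta_i\|^2\le n/t^2$.

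By \eqref{shift}, the columns of $\Pi_iU_i+\Delta_i$ lie in the range of $\Pi^{(i)}$. So do the columns of $FU_i$. With $D_i=U_i-\Pi_iU_i-FU_i$, it follows that
\begin{equation}\label{pert}
\|(I-\Pi^{(i)})U_i\|^2\le\|D_i-\Delta_i\|^2\le(1+1/t)\|D_i\|^2+(1+t)n/t^2 .
\end{equation}
Expanding the square,
\[
\E\|D_i\|^2=\|U_i\|^2-\|\Pi_iU_i\|^2-\E\tr\{(2F-F'F)U_iU_i'\}+2\ip{\Pi_iU_i}{(\E F)U_i}.
\]
The last term is at most $6\delta\|\Pi_iU_i\|\|U_i\|\le\sqrt\delta\|\Pi_iU_i\|^2+9\delta^{3/2}\|U_i\|^2$. Sum over $i$, and use \eqref{count}, \eqref{claim} and $\delta nN=gN^2$. This gives
\[
\sum_i\E\|D_i\|^2\le nN-gN^2(1-27\sqrt\delta)+n\le nt .
\]
By \eqref{pert},
\begin{equation}\label{rhs}
\sum_i\E\|(I-\Pi^{(i)})U_i\|^2\le nN-gN^2(1-27\sqrt\delta)+4n .
\end{equation}

It remains to bound the distances in Lemma~\ref{l:test}. By \eqref{shift}, the projection of $h_i$ on $Sh_i$ has squared norm at most $8/t^2$. Hence $\sum_i\dist^2(h_i,\spn\{Sh_i\})\ge N-8/t\ge N-1$. In the $(N-1)$-dimensional orthogonal complement of $Sh_i$ in $\one^\perp$, the projections of $c_1,\dots,c_h$ span a uniformly distributed subspace of dimension $h$. Therefore
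\[
\sum_i\E\dist^2\bigl(h_i,\spn\{Sh_i,c_1,\dots,c_h\}\bigr)\ge(N-1)\Bigl(1-\frac h{N-1}\Bigr)=N-g .
\]
Lemma~\ref{l:test} and \eqref{rhs} now give $(1-L_g(d))(N-g)\le N-N\delta(1-27\sqrt\delta)+4$. Since $L_g(d)\ge0$,
\[
L_g(d)\ge\delta(1-27\sqrt\delta)-(g+4)/N .
\]
As $(g+4)/N\le5\delta n/N^2$, this proves \eqref{low2}.\qed

\subsection{Proofs of the remarks}\label{a:remarks}

\begin{proof}[Proof of Remark~\ref{r:zero}]
By the limiting argument before \eqref{allW}, it suffices to find $W=\vc(A)\vc(A)'$ and a vector that is null for $C_d$ but not for $C_*$. If treatment $s$ is absent from period $i$, take $A=[h_i,0,\dots,0]$ and $\tau=[e_s,0,\dots,0]$. This works because $X(h_i)e_s$ is constant and $Sh_i$ is not parallel to $h_i$.

In the second case, let the $k$th column of $A$ be $e_{2k+1}-e_1$. The $k$th column of $SA$ is then $h_{2k}$. These $2g$ vectors are linearly independent, so $C_*$ has rank $gN$. But $C_d$ has rank at most $n-1<gN$.
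\end{proof}

\begin{proof}[Proof of Remark~\ref{r:stat}]
Only the lower bound needs attention. The proof of \eqref{low2} uses \eqref{allW} for $W=\vc(A)\vc(A)'$, where $A$ has rank $g$ almost surely. At such an $A$, the function $\tr C_*$ is continuous and $\tr C_d$ is upper semicontinuous. So it suffices to prove \eqref{allW}, with the stationary loss, for a dense set of $A$.

Write $\sum_iA_{ik}z^{i-1}=(z-1)p_k(z)$. As $g\ge2$, we may assume that $p_1$ has degree $t-2$ and that the $p_k$ have no common root. For a $t\times g$ matrix $B$ put $b_k(z)=\sum_iB_{ik}z^{i-1}$. Define a stationary nonnegative definite matrix $\Sigma_0$ by
\[
\vc(B)'\Sigma_0\vc(B)=\sum_{k<l}\int_{|z|=1}|b_kp_l-b_lp_k|^2\,|dz| .
\]
If this vanishes, then $b_k=fp_k$ for all $k$, where $f$ is a polynomial of degree at most one. If $B$ also has zero column sums, then $f(1)=0$, so $B$ is a multiple of $A$. Let $W_\varepsilon$ be the weight matrix of the stationary covariance $\Sigma_0+\varepsilon I$. As $\varepsilon\downarrow0$, the matrix $\varepsilon W_\varepsilon$ decreases to $\vc(A)\vc(A)'/\|A\|^2$. Both traces are homogeneous in $W$ and continuous along decreasing limits, so \eqref{allW} follows.
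\end{proof}

\section{Upper bounds}

Let $\cZ_0=\{Z\in\cZ:\tr Z=0\}$. For $M\in\cZ$ define
\[
\cR_jM=P_j'MP_j,\qquad\cR=\sum_j\cR_j,\qquad
\Psi(M)=\frac Nn\cR M-N\bar P'M\bar P .
\]
The maps $\cR_j$ are orthogonal and preserve $\cZ_0$. Put $\mu=\|H\bar PH\|_{\op}$. For $b,c,u,v\perp\one$, the bilinear form of $q_d$ satisfies
\begin{equation}\label{bil}
q_d(cu',bv')=u'\Psi(cb')v,\qquad\tr\Psi(bb')\ge N(1-\mu^2)\|b\|^2 .
\end{equation}

\subsection{Randomized designs}\label{a:random}

In this subsection the $P_j$ are independent and uniform, and the hypotheses of Theorem~\ref{t:main} hold. We use three known inequalities.
\begin{enumerate}
\item[(I)] (Liu 2011, Lemma 3.1.) Let $r\ge2$ and $n\le t^2$. Let $\mathcal U_r$ be the set of complex $t\times t$ matrices with $\|Z\|\le1$ and $\|Z\|_*\le\sqrt r\|Z\|$. For fixed real $t\times t$ matrices $B_j$ with $\|B_j\|_{\op}\le1$, and independent random signs $\varepsilon_j$,
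\[
\E\sup_{\mathcal U_r}\Bigl|\sum_{j=1}^n\varepsilon_j|\ip{B_j}Z|^2\Bigr|
\lesssim\sqrt r\log^3t\,\Bigl(\sup_{\mathcal U_r}\sum_{j=1}^n|\ip{B_j}Z|^2\Bigr)^{1/2}.
\]
\item[(II)] (Matrix Bernstein inequality; Tropp 2015, Theorem 6.1.1.) A sum of $n\ge\log t$ independent orthogonal matrices, of mean zero and of order at most $t^2$, has expected operator norm $\lesssim\sqrt{n\log t}$.
\item[(III)] (Van der Vaart and Wellner 1996, Lemmas 2.2.9 and 2.2.10.) Suppose that each of $m$ sums has at most $n$ independent centred terms, each of variance at most $v$ and absolute value at most $b$. Then the largest absolute value of these sums has expectation $\lesssim\sqrt{nv\log(2m)}+b\log(2m)$.
\end{enumerate}
By (II), applied on $\one^\perp$, we have $n\mu^2=O_P(\log t)$. Let $\xi_r$ be the supremum over $\mathcal U_r$ of
\[
\Bigl|\frac Nn\sum_j|\ip{HP_jH}Z|^2-\|HZH\|^2\Bigr| .
\]
By \eqref{iso}, the expression inside the absolute value has mean zero. As in Liu (2011), symmetrization and (I) give $\E\xi_r\lesssim\sqrt{rt/n}\,\log^3t\,(1+\E\xi_r)^{1/2}$. Hence
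\begin{equation}\label{rip}
\E\xi_r\lesssim\sqrt{rt/n}\,\log^3t\qquad(2\le r\le2g).
\end{equation}
For $Z\in\cZ$ of rank at most $2g$, we have $\ip{\bar P}Z^2\le2g\mu^2\|Z\|^2$. Therefore, for all such $Z$,
\begin{equation}\label{eta}
\bigl|q_d(Z)-\|Z\|^2\bigr|\le\eta\|Z\|^2,\qquad\eta:=\xi_{2g}+2gN\mu^2=o_P(1).
\end{equation}

The next lemma supplies the sharp constant. For unit vectors $b,c\perp\one$, let $M_{bc}=cb'-(c'b/N)H$ be the projection of $cb'$ on $\cZ_0$. Put $\theta=\sup_{b,c}\|\cR M_{bc}\|$.

\begin{lem}\label{l:theta}
$\theta^2\le(1+o_P(1))\,n$.
\end{lem}
\begin{proof}
The space $\cZ_0$ is the orthogonal sum of the invariant subspaces
\[
\cZ_1=\{H\diag(v)H:v\perp\one\},\qquad\cZ_2=\{Z\in\cZ:Z_{ii}=0\text{ for all }i\}.
\]
Write $Z=Z^{(1)}+Z^{(2)}$ accordingly. The component $Z^{(1)}$ has $v_i=Z_{ii}/(1-2/t)$. So for $t\ge4$ the map $Z\mapsto Z^{(2)}$ increases the nuclear and operator norms by a factor of at most $3$.

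The space $\cZ_1$, and the symmetric and antisymmetric parts of $\cZ_2$, are absolutely irreducible representations of the symmetric group. Their dimensions are $t-1$, $t(t-3)/2$ and $(t-1)(t-2)/2$ (Fulton and Harris 1991, Chapter 4). The Schur orthogonality relations give, for $x,y\in\cZ_m$ and $m=1,2$,
\[
\E\ip{\cR_jx}y=0,\qquad\E\ip{\cR_jx}y^2\lesssim t^{-m}\|x\|^2\|y\|^2 .
\]

Put $\Lambda(x,y)=\sum_{j\ne k}\ip{\cR_jx}{\cR_ky}$. For $M=M_{bc}$ we have $\|M\|\le1$, $\|M\|_*\le2$ and
\[
\|\cR M\|^2=n\|M\|^2+\Lambda(M^{(1)},M^{(1)})+\Lambda(M^{(2)},M^{(2)}).
\]
We must show that the last two terms are $o_P(n)$, uniformly in $b$ and $c$.

We use the decoupling device of Bourgain and Tzafriri (1987). If $J$ is a uniformly random subset of the subjects, then
\[
\Lambda(x,y)=4\,\E_J\Bigl\langle\sum_{j\in J}\cR_jx,\sum_{k\notin J}\cR_ky\Bigr\rangle .
\]
Let $\mathcal F$ be a finite set of pairs $(x,y)$ in $\cZ_m$ with $\|x\|,\|y\|\le1$ and $\|x\|_*\le6$. Put $\ell=\log(2|\mathcal F|)$. Condition on $J$ and on the $P_k$ with $k\notin J$, and apply (III), using $|\ip{\cR_jx}Z|\le6\|Z\|_{\op}$. In the resulting expectations, Jensen's inequality allows us to replace $\sum_{k\notin J}\cR_k$ by $\cR$, because the omitted terms have mean zero. Together with (II), this gives
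\begin{equation}\label{dec}
\E\max_{\mathcal F}|\Lambda(x,y)|\lesssim\sqrt{n\ell/t^m}\,\sqrt{n\log t}+\ell\,\E\max_{\mathcal F}\|\cR y\|_{\op}.
\end{equation}

For $m=1$, let $\mathcal F$ consist of all pairs of the matrices $x_i=H\diag(h_i)H$. Then $\ell\lesssim\log t$. By (II), the right side of \eqref{dec} is
\[
\lesssim n\log t/\sqrt t+\sqrt n\log^{3/2}t=o(n).
\]
Every $M^{(1)}$ has the form $\sum_iv_ix_i$ with $\sum_i|v_i|\le2\|M\|_*\le4$. Bilinearity settles the first term.

For $m=2$, let $\mathcal F$ consist of the pairs $(M_{bc}^{(2)},M_{bc}^{(2)})$, where $b$ and $c$ run over a $t^{-3}$-net of the unit sphere of $\one^\perp$. We can arrange that $\ell\lesssim t\log t$. For unit vectors $u,v\perp\one$,
\[
u'(\cR M_{bc})v=\sum_j\ip{P_j}{cu'}\ip{P_j}{bv'}-\frac nN\ip{cu'}{bv'} .
\]
By polarization, this is at most $n\xi_2/N$ in absolute value. Hence $\|\cR M_{bc}^{(2)}\|_{\op}\le3n\xi_2/N$. By \eqref{rip}, the right side of \eqref{dec} is
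\[
\lesssim n\log t/\sqrt t+n\sqrt{t/n}\,\log^4t=o(n).
\]
Finally, $|\Lambda(x,y)|\le n^2\|x\|\|y\|$. So passing from the net to all $b,c$ costs $O(n^2t^{-3})=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The probability that $d\notin\cD_{t,n}$ is at most $t^2(1-1/t)^n$, which tends to zero. Statement \eqref{loewner} follows from \eqref{info} and \eqref{eta}.

To bound the loss, suppose that $\eta<1$. Fix $\Sigma$ and a response $k$, and take $b_r$ as in \eqref{normal}. The matrix $\sum_r(SA_r)'SA_r$ is nonsingular, since the $A_r$ span and $S$ is injective on $\one^\perp$. By a linear change of $\rho$ in \eqref{block}, we may replace the $SA_r$ by matrices $B_r=[c_{r1},\dots,c_{rg}]$ with
\[
\sum_rB_r'B_r=I_g,\qquad\sum_rB_r'b_r=0 .
\]
We may also take the columns $\rho_l$ of $\rho$ in $\one^\perp$. Put $M_0=\sum_rb_rb_r'$, and $M_l=\sum_rc_{rl}b_r'$ for $1\le l\le g$. By \eqref{bil} and \eqref{eta},
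\[
\sum_rq_d(b_rh_s'+B_r\rho')\ge h_s'\Psi(M_0)h_s+2\sum_{l=1}^g\rho_l'\Psi(M_l)h_s+(1-\eta)\|\rho\|^2 .
\]
Minimize over $\rho$ and sum over $s$. This shows that \eqref{block} is at least
\[
n\gamma_k(1-\mu^2)-\frac n{N(1-\eta)}\sum_{l=1}^g\|\Psi(M_l)\|^2 .
\]
For $l\ge1$ we have $\tr M_l=0$, so $M_l$ is the sum of the projections of the $c_{rl}b_r'$ on $\cZ_0$. Consequently,
\[
\|\Psi(M_l)\|\le\frac Nn(\theta+n\mu^2)\sum_r\|c_{rl}\|\|b_r\|\le\frac Nn(\theta+n\mu^2)\sqrt{\gamma_k}.
\]
Sum over $k$ and divide by $\tr C_*=n\sum_k\gamma_k$. The resulting bound does not depend on $\Sigma$, and so
\[
L_g(d)\le\mu^2+\frac{gN}n\cdot\frac{(\theta+n\mu^2)^2}{n(1-\eta)} .
\]
By Lemma~\ref{l:theta}, and since $n\mu^2=O_P(\log t)$, the right side is at most $(1+o_P(1))gt/n$. Inequality \eqref{low2} gives the matching lower bound for every design in $\cD_{t,n}$.
\end{proof}

\subsection{Explicit designs}\label{a:lps}

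\begin{proof}[Proof of Theorem~\ref{t:lps}]
By Theorem~\ref{t:struct}, it suffices to prove that $L_1(d)\le35t/n$. We may assume that $n>35t$. The condition $4(n-1)<(t-1)^2$ then gives $t>140$ and $n>4900$.

Lubotzky, Phillips and Sarnak (1988) proved the following. The $n$ maps \eqref{lps} form a symmetric generating set of $\mathrm{PSL}_2(\mathbb F_{t-1})$ or of $\mathrm{PGL}_2(\mathbb F_{t-1})$. All eigenvalues of the Cayley graph other than $\pm n$ have absolute value at most $2\sqrt{n-1}$. The eigenfunctions for $\pm n$ are constant on the cosets of $\mathrm{PSL}_2$.

The group $\mathrm{PSL}_2$ is doubly transitive on the projective line. It therefore fixes no nonzero element of $\one^\perp$ or of $\cZ_0$. Hence $\mu\le2/\sqrt n$, and $\cR$ has norm at most $2\sqrt n$ on $\cZ_0$. For $M\in\cZ$ with $\|M\|\le1$, it follows that
\begin{equation}\label{omega}
\|\Psi(M)-(\tr M)H\|\le\omega:=\frac Nn(2\sqrt n+4).
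\end{equation}

Let $g=1$ and fix a covariance. Rescale the $b_r$ of \eqref{normal}, and the vectors $c_r=SA_r$, so that $\sum_r\|b_r\|^2=\sum_r\|c_r\|^2=1$. Define operators on $\one^\perp$ by
\[
G_{11}=\Psi\Bigl(\sum_rb_rb_r'\Bigr),\qquad
G_{21}=G_{12}'=\Psi\Bigl(\sum_rc_rb_r'\Bigr),\qquad
G_{22}=\Psi\Bigl(\sum_rc_rc_r'\Bigr).
\]
By \eqref{bil} they form a nonnegative definite block matrix. By \eqref{block} the efficiency is $\tr(G_{11}-G_{12}G_{22}^+G_{21})/N$. By \eqref{omega}, each of $G_{11}-H$, $G_{22}-H$ and $G_{21}$ has Frobenius norm at most $\omega$.

It follows that $G_{22}$ has $m\le4\omega^2$ eigenvalues below $1/2$ on $\one^\perp$. Split $G_{12}G_{22}^+G_{21}$ into the part coming from these eigenvalues and the rest. The rest has trace at most $2\|G_{21}\|^2\le2\omega^2$. The first part has rank at most $m$ and is bounded above by $G_{11}$. Its trace is therefore at most the sum of the $m$ largest eigenvalues of $G_{11}$, which is at most $m+\sqrt m\,\omega\le6\omega^2$. Since $\tr G_{11}\ge N(1-4/n)$ and $n>4900$,
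\[
L_1(d)\le\frac4n+\frac{8\omega^2}N\le\frac{4+34N}n\le\frac{35t}n .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambainis, A. and Smith, A. (2004). Small pseudo-random families of matrices: derandomizing approximate quantum encryption. \emph{Lecture Notes in Computer Science}, 3122:249--260.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics}, 57:137--224.

Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer, New York.

Hayden, P., Leung, D., Shor, P. W. and Winter, A. (2004). Randomizing quantum states: constructions and applications. \emph{Communications in Mathematical Physics}, 250:371--391.

Hedayat, A. S. and Yang, M. (2003). Universal optimality of balanced uniform crossover designs. \emph{The Annals of Statistics}, 31:978--983.

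Kunert, J. (1984). Optimality of balanced uniform repeated measurements designs. \emph{The Annals of Statistics}, 12:1006--1017.

Kunert, J. and Martin, R. J. (2000). Optimality of type I orthogonal arrays for cross-over models with correlated errors. \emph{Journal of Statistical Planning and Inference}, 87:119--124.

Kunert, J. and Utzig, B. P. (1993). Estimation of variance in cross-over designs. \emph{Journal of the Royal Statistical Society, Series B}, 55:919--927.

Liu, Y.-K. (2011). Universal low-rank matrix recovery from Pauli measurements. \emph{Advances in Neural Information Processing Systems}, 24. arXiv:1103.2816.

Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica}, 8:261--277.

Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. \emph{The Annals of Statistics}, 36:1090--1107.

Martin, R. J. and Eccleston, J. A. (1998). Variance-balanced change-over designs for dependent observations. \emph{Biometrika}, 85:883--892.

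Niphadkar, S. and Mukhopadhyay, S. (2023). Universally optimal multivariate crossover designs. arXiv:2311.13556.

Niphadkar, S. and Mukhopadhyay, S. (2024). Efficient designs for multivariate crossover trials. arXiv:2401.04498.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. \emph{The Annals of Statistics}, 9:1168--1177.

\endgroup
\end{document}
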